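# Short Proofs of Linear Convergence for Decentralized Composite ADMM with Compressed Communication

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper revisits the linear convergence theorem of Chang, Zhang, Yang and Cao for CE-DADMM, a decentralized ADMM with three point compressors (3PC) and gradient, Newton or BFGS updates. The theorem is false as printed: a two-agent quadratic problem satisfies its hypotheses while the iterates diverge. We give short, self-contained proofs of both of its assertions under corrected conditions. First, the original Lyapunov function contracts at every step, at an explicit rate. This requires a sufficiently accurate compressor, and our threshold is sharp for 3PC parameter $A=1$ and a large proximal parameter. Second, for every 3PC, if the primal update is a descent step and the penalty is small, the method converges at least at the rate originally announced. Both proofs handle the multipliers and the non-smooth term through a single inequality.

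**Keywords:** decentralized composite optimization; ADMM; three point compressor; linear convergence

## 1. Introduction

When networked agents minimize a sum of private objectives, exchanging messages can cost more than computing them. ADMM suits this setting because each agent sends one vector per round. Its linear convergence is well known [1,2], and has been extended to linearized updates [3], Newton updates [4] and, in the DRUID framework [5], composite problems with gradient, Newton or BFGS updates.

Compression reduces the cost further. Linearly convergent compressed first-order methods appear in [6,7]. For Newton-type ADMM on smooth problems, Ref. [8] proves linear convergence under a graph-dependent bound on the compression error. Chang, Zhang, Yang and Cao [9] combined DRUID with the three point compressors of [10] to obtain CE-DADMM. Their Theorem 1 asserts that a Lyapunov function satisfies $V_{t+1}\le V_t/(1+\eta_t)$, and hence that the method converges linearly with that factor.

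The proof in [9], which builds on [5,8], is the only one we know of. It has 26 numbered displays, estimates eight groups of terms separately, and ends with seven comparisons of coefficients. It also contains a sign error, and the printed statement is false. We therefore do not prove that statement literally. We keep its algorithm and its class of problems, and correct the conditions on the parameters. *The contributions are as follows:*

- Theorem 1 proves the contraction of the same function $V_t$, with a corrected rate. One inequality (Lemma 1) replaces the separate estimates for the multipliers and the regularizer. Everything else is bounded by one scalar, so no coefficients need to be matched.
- Theorem 2 proves linear convergence for every 3PC, with a factor at most $1/(1+7\eta_t)$.
- Three examples show that the printed theorem fails, that Theorem 1 must restrict the compressor, and that neither added hypothesis of Theorem 2 can be dropped.

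The tools have precedents. Pairing an energy identity with an error bound is the pattern of [1–5]. Lemma 1 is the firm nonexpansiveness that underlies the Douglas–Rachford view of ADMM [11]. Adding a primal tracking error to a dual error, as in Theorem 2, follows [12–15], and treating the primal gap as an oracle error follows [16]. Two time scales are used with compression in [17].

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_P^2=x^\top Px$, and $\operatorname{col}(C)$ for the column space of $C$. The point $\operatorname{prox}_{g/\mu}(v)$ minimizes $g+\frac\mu2\|\cdot-v\|^2$. Expectation given the iterates up to time $t$ is $\mathbb E_t$. It can be omitted for deterministic compressors.

## 2. Problem Setting

The $n$ agents of a connected undirected graph solve

$$\min_{\theta\in\mathbb R^d}\ \sum_{i=1}^n f_i(\theta)+g(\theta).\tag{1}$$

Agent $i$ has neighbor set $\mathcal N_i$ and holds a copy $x_i$ of the variable. One agent $l$ also handles $g$. Let $x=[x_1;\dots;x_n]$ and $F(x)=\sum_i f_i(x_i)$, and define $S$ by $S^\top x=x_l$.

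Orient each edge once. The incidence matrices $E_s$ and $E_u$ map $x$ to $x_i-x_j$ and $x_i+x_j$, respectively, on the edge $(i,j)$. Put

$$L_s=E_s^\top E_s,\qquad L_u=E_u^\top E_u,\qquad C=\begin{bmatrix}E_s\\ S^\top\end{bmatrix},\qquad K=C^\top C=L_s+SS^\top .$$

Problem (1) amounts to minimizing $F(x)+g(\theta)$ subject to $Cx=[0;\theta]$.

Connectivity gives $K\succ0$. Let $\sigma$ and $k$ be its smallest and largest eigenvalues, so that $\sigma$ is the constant $\sigma^+_{\min}$ of [9]. Since $K^2\succeq\sigma K$,

$$\sigma\|v\|^2\le\|C^\top v\|^2\qquad\text{for all }v\in\operatorname{col}(C).\tag{2}$$

## 3. Algorithm Formulation

### 3.1. Background: Three Point Compressors

**Definition 1** (see [10])**.** *A possibly random map $\mathcal C_{u,v}(x)$ is a 3PC with constants $0<A\le1$ and $B\ge0$ if, for all $u,v,x\in\mathbb R^d$,*

$$\mathbb E\|\mathcal C_{u,v}(x)-x\|^2\le(1-A)\|u-v\|^2+B\|x-v\|^2.\tag{3}$$

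The class includes error feedback (EF21) and compressed lazy aggregation (CLAG).

### 3.2. Communication-Efficient Decentralized ADMM

As in the theorem of [9], the two penalties are $\mu_\theta=\mu>0$ and $\mu_z=2\mu$. Stack the multipliers as $w_t=[\alpha_t;\lambda_t]$. Starting from zero, CE-DADMM performs

$$x_{t+1}=x_t-H_t^{-1}\big(\nabla F(x_t)+C^\top w_t+\pi_t\big),\qquad \pi_t:=\mu(Ky_t-S\theta_t),\tag{4a}$$

$$y_{i,t+1}=\mathcal C_{y_{i,t},x_{i,t}}(x_{i,t+1}),\tag{4b}$$

$$\theta_{t+1}=\operatorname{prox}_{g/\mu}\big(S^\top y_{t+1}+\lambda_t/\mu\big),\tag{4c}$$

$$w_{t+1}=w_t+\mu\big(Cy_{t+1}-[0;\theta_{t+1}]\big).\tag{4d}$$

This is iteration (17) of [9], whose variable $\phi_t$ equals $E_s^\top\alpha_t$.

### 3.3. Discussion

Fix $\epsilon>0$. Let $P=\epsilon I+\mu L_u$ and $\beta_i=\epsilon+\mu(2|\mathcal N_i|+\delta_{il})$, where $\delta_{il}$ is the Kronecker symbol. The positive definite, block diagonal matrix $H_t$ has the form

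$$H_t=J_t+\operatorname{diag}(\beta_iI_d)=J_t+P+\mu K.\tag{5}$$

**Case 1: Gradient Updates.** Here $J_t=0$.

**Case 2: Newton Updates.** Here $J_t=\nabla^2F(y_t)$.

**Case 3: Quasi-Newton Updates.** With $s=y_{i,t+1}-y_{i,t}$ and $q=\nabla f_i(y_{i,t+1})-\nabla f_i(y_{i,t})+\beta_is$,

$$H_{i,t+1}^{-1}=\frac{ss^\top}{q^\top s}+\Big(I-\frac{sq^\top}{q^\top s}\Big)H_{i,t}^{-1}\Big(I-\frac{qs^\top}{q^\top s}\Big).\tag{6}$$

The block is unchanged if $s=0$, and $J_t$ is defined by (5).

## 4. Convergence Analysis

We use the assumptions of [9].

**Assumption 1.** *Each $f_i$ is $C^2$ with $m_fI\preceq\nabla^2f_i\preceq M_fI$ and $m_f>0$. The function $g$ is proper, closed and convex.*

**Assumption 2.** *Each $\nabla^2f_i$ is $L_f$-Lipschitz.*

**Assumption 3.** *There is a constant $\psi$ with $H_t\preceq\psi I$ for all $t$.*

Enlarging $\psi$ if necessary, we take $\psi\ge M_f+\max_i\beta_i$. Assumption 3 is then automatic in Cases 1 and 2. Assumption 2 serves only to refine one bound in Lemma 2.

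Let $\theta_\star$ solve (1), and set

$$x_\star=\mathbf 1\otimes\theta_\star,\qquad w_\star=[\alpha_\star;\lambda_\star]=-CK^{-1}\nabla F(x_\star).$$

Then $\nabla F(x_\star)+C^\top w_\star=0$ and $Kx_\star=S\theta_\star$. A bar denotes deviation from the optimum:

$$\bar x_t=x_t-x_\star,\qquad\bar y_t=y_t-x_\star,\qquad\bar\theta_t=\theta_t-\theta_\star,\qquad\bar w_t=[\bar\alpha_t;\bar\lambda_t]=w_t-w_\star .$$

Let $\Delta_t=x_{t+1}-x_t$ and $e_t=y_t-x_t$. The iterates up to time $t$ determine $x_{t+1}$, so summing (3) over the agents gives

$$\mathbb E_t\|e_{t+1}\|^2\le(1-A)\|e_t\|^2+B\|\Delta_t\|^2.\tag{7}$$

The next lemma is the only place where $g$ enters the proofs.

**Lemma 1.** *Let $\hat w_t=\bar w_t+\mu C\bar y_{t+1}$. Then $\bar w_t,\hat w_t\in\operatorname{col}(C)$ and*

$$\|\bar w_{t+1}\|^2+\mu^2\|\bar\theta_{t+1}\|^2\le\|\hat w_t\|^2.\tag{8}$$

**Proof.** Since $[0;\theta]=C(\mathbf 1\otimes\theta)$, update (4d) keeps $w_t$ in $\operatorname{col}(C)$, which also contains $w_\star$. This gives the first claim.

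Summing the blocks of $C^\top w_\star=-\nabla F(x_\star)$ gives $\lambda_\star=-\sum_i\nabla f_i(\theta_\star)\in\partial g(\theta_\star)$. By (4c) and (4d), $\lambda_{t+1}\in\partial g(\theta_{t+1})$. Hence $\langle\bar\lambda_{t+1},\bar\theta_{t+1}\rangle\ge0$. Now expand the squared norm of $\hat w_t=\bar w_{t+1}+\mu[0;\bar\theta_{t+1}]$. □

As in [9], the error of the local model is $r_t=\nabla F(x_t)-\nabla F(x_{t+1})+J_t\Delta_t$. We let $\tau_t,\gamma_t\ge0$ be any numbers, determined at time $t$, such that

$$\|r_t\|\le\tau_t\|\Delta_t\|+\gamma_t\big(\|e_t\|+\|e_{t+1}\|\big).\tag{9}$$

**Lemma 2.** *The following choices satisfy (9).*

- *Case 1: $\tau_t=M_f$ and $\gamma_t=0$.*
- *Case 2: $\tau_t=\min\{M_f-m_f,\ \frac{L_f}2\|\Delta_t\|+L_f\|e_t\|\}$ and $\gamma_t=0$.*
- *Case 3: $\tau_t$ any bound on $\|H_{t+1}-H_t\|$, such as $\psi$, and $\gamma_t=M_f+\psi$. If the $f_i$ are quadratic and $J_0=0$, the values of Case 1 also apply.*

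**Proof.** See Appendix A. □

After substituting the edge variable $z_t=\frac12E_ux_t$, the Lyapunov function of [9] is

$$V_t=\|\bar x_t\|_P^2+\frac1\mu\|\bar w_t\|^2+\mu\|\bar\theta_t\|^2+\xi\|e_t\|^2,\qquad\xi>0.\tag{10}$$

We record the printed claim for comparison. Put

$$c_1=(7\|L_s\|+25)\mu,\qquad c_2=(3\|L_s\|+17)\mu,\qquad c_3=2\mu^2(1+\|L_s\|^2)+4\gamma_t^2,$$

$$\tilde m=\frac{2m_fM_f}{m_f+M_f},\qquad N_1=\epsilon+B(6-c_1-\mu),\qquad N_2=4-c_2+(1-A)(6-c_1-\mu).$$

Theorem 1 of [9] states that if

$$\tilde m-\mu<\zeta<\min\Big\{\frac{N_1}{\tau_t^2+2B\gamma_t^2},\ \frac{N_2}{2(2-A)\tau_t^2}\Big\},\tag{11}$$

then $V_{t+1}\le V_t/(1+\eta_t)$, where

$$\begin{aligned}\eta_t=\min\Big\{&\frac{N_1-\zeta(\tau_t^2+2B\gamma_t^2)}{8B+\frac7{\mu\sigma}(\epsilon^2+2\tau_t^2+c_3B)},\ \frac{\tilde m-1/\zeta-\mu}{\|P\|+4\mu},\ \frac{3\sigma}{\|L_u\|},\\&\frac{N_2-2(2-A)\zeta\tau_t^2}{8(1-A)+\frac7{\mu\sigma}(2-A)c_3},\ \frac{\mu\sigma}{7(m_f+M_f)},\ \frac\sigma7,\ \frac3{16}\Big\}.\end{aligned}\tag{12}$$

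For small $\mu$, the number $N_1$ increases with $B$, so a worse compressor can make (11) easier to satisfy. The cause is the step from (A20) to (A21) in [9], where the coefficient $\xi-c_1$ should be $-(\xi+c_1)$. Section 5 shows that the claim is false and that restoring the sign does not repair it. The following is a correct version.

**Theorem 1.** *Suppose Assumption 1 and (9) hold. Take any $\xi>0$ with $\epsilon':=\epsilon-\xi B>0$, and set*

$$\omega=\max\Big\{\sqrt{\tfrac{1-A}{\xi A}},\sqrt{\tfrac B{\epsilon'}}\Big\},\qquad R_t=\frac{\tau_t}{\sqrt{\epsilon'}}+(\gamma_t+\mu k)\Big(\omega+\frac1{\sqrt{\xi A}}\Big),$$

$$\Lambda_t=R_t+\sqrt{\frac{\epsilon\|P\|}{\epsilon'}}+\sqrt{\frac{M_f}2}+\sqrt\mu+\frac\mu{\sqrt{2m_f}} .$$

*If $\chi_t:=1-R_t/\sqrt{2m_f}-2\omega\Lambda_t>0$, then*

$$\mathbb E_tV_{t+1}\le\frac{V_t}{1+\chi_t/\Gamma_t},\qquad\Gamma_t:=\frac{\|P\|}{2m_f}+\frac{\Lambda_t^2}{\mu\sigma}+\xi\omega^2.\tag{13}$$

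**Proof.** See Appendix B. □

The condition $\chi_t>0$ is easy to interpret. For exact communication ($A=1$, $B=0$) and large $\xi$, it reduces to $\tau_t^2<2m_f\epsilon$. This is weaker than the condition $\tau_t^2<(\tilde m-\mu)\epsilon$ needed for (12) to be positive.

For $B>0$, fix any $\mu$ and suppose that $\tau_t,\gamma_t$ are bounded independently of $t$ and $\epsilon$, as in Cases 1 and 2. Take $\xi=b\epsilon/B$ with $0<b<1$. Then, uniformly in $t$,

$$\lim_{\epsilon\to\infty}\chi_t=1-2\sqrt{\frac B{1-b}\max\Big\{\frac{1-A}{bA},\frac1{1-b}\Big\}} .$$

So for large $\epsilon$, Theorem 1 gives linear convergence on every connected graph if $B<A/16$ (take $b=\frac12$), or if $A=1$ and $B<\frac14$ (take $b$ small). Section 5.2 shows that $\frac14$ cannot be increased. In Case 3, the worst-case value $\tau_t=\psi$ is too large, so there the hypothesis is a condition on the accuracy of the BFGS matrices.

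For coarser compressors $V_t$ need not be monotone, but an equivalent function contracts.

**Theorem 2.** *Suppose Assumptions 1 and 3 hold, and let the 3PC be arbitrary. Suppose that for some $h\in(0,\psi]$ and all $t$,*

$$F(x_{t+1})-F(x_t)-\langle\nabla F(x_t),\Delta_t\rangle\le\|\Delta_t\|_{H_t}^2-h\|\Delta_t\|^2.\tag{14}$$

*Let $\nu=m_fh/\psi^2$, and suppose that*

$$\mu k\le\frac{A\nu^2m_f}{800(1+B)} .\tag{15}$$

*Then the function $\Psi_t$ in (A9) satisfies $V_t/c\le\Psi_t\le cV_t$ for a constant $c$, and*

$$\mathbb E_t\Psi_{t+1}\le\Big(1-\frac{\mu\sigma}{M_f}\Big)\Psi_t,\qquad\text{so that}\qquad\mathbb EV_t\le c^2\Big(1-\frac{\mu\sigma}{M_f}\Big)^tV_0.\tag{16}$$

**Proof.** See Appendix C. □

By the fifth entry of (12), the factor in (16) is at most $1/(1+7\eta_t)$ whenever $\eta_t>0$.

Condition (14) is the usual descent condition. In all three cases it holds if $H_t\succeq(M_f/2+h)I$. It also holds if $\gamma_t=0$ and $\tau_t\le\epsilon+m_f/2-h$, because strong convexity bounds its left side by $\langle J_t\Delta_t-r_t,\Delta_t\rangle-\frac{m_f}2\|\Delta_t\|^2$. In particular, gradient and Newton updates converge linearly for every 3PC when $\epsilon>M_f/2$ and $\mu$ is small enough.

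## 5. Examples

All examples use gradient updates with $n=2$, $d=1$, $l=1$ and $E_s=(1,-1)$. Thus $\|L_s\|=\|L_u\|=2$, $\beta_1=\epsilon+3\mu$ and $\beta_2=\epsilon+2\mu$. When $g=0$, we have $\lambda_t=0$ and $\theta_t=y_{1,t}$, so (4a) becomes

$$H_t\Delta_t=-\nabla F(x_t)-E_s^\top(\alpha_t+\mu E_sy_t).\tag{17}$$

The last two examples use $\mathcal C_{u,v}(x)=x-T(x-v)$ with $T>0$. This is a 3PC with $A=1$ and $B=T^2$.

### 5.1. Divergence under the Printed Hypotheses

Take $\mu=0.01$, $\epsilon=0.3$, $g=0$, $f_i(x)=\frac32\beta_i(x-1)^2$, and any 3PC with $B\ge\frac12$. Assumptions 1–3 hold, and

$$m_f=0.96,\qquad M_f=\tau_t=0.99,\qquad\gamma_t=0,\qquad N_1\ge3.1,\qquad N_2\ge3.77(2-A).$$

Hence $\zeta=\frac32$ satisfies (11), and all seven entries of (12) are positive constants. The printed theorem therefore predicts $V_t\to0$. However, adding the two components of (17) gives

$$\sum_i\beta_i(x_{i,t+1}-1)=-2\sum_i\beta_i(x_{i,t}-1).$$

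The sum starts at $-0.65$, so $V_t\to\infty$ for every $\xi>0$.

This recursion holds for all $\epsilon,\mu>0$. Thus (14) cannot be dropped from Theorem 2, however small $\mu$ is.

### 5.2. Contraction of $V_t$ Requires an Accurate Compressor

Let $\beta=\beta_1+\beta_2$, $f_i(x)=\frac12x^2-\beta_ix$ and $g(\theta)=\varrho|\theta-1|$, where $\varrho\ge\max\{|\beta-2|,\mu T\}$. Then $m_f=M_f=1$, $\theta_\star=1$ and $\lambda_\star=\beta-2$. The first iteration yields

$$x_1=x_\star,\qquad y_1=(1-T)x_\star,\qquad\theta_1=1,\qquad\alpha_1=0,\qquad\lambda_1=-\mu T.$$

Since $\|\bar x_0\|_P^2+\mu\|\bar\theta_0\|^2=\beta$, we obtain

$$V_1-V_0=(2T-1)\beta-4T+(\mu+2\xi)T^2 .$$

If $B=T^2>\frac14$, this is positive for all $\epsilon\ge2T/(2T-1)$ and all $\mu,\xi>0$.

With $\mu=0.01$, $\zeta=\frac32$ and $\epsilon$ large, (11) holds and $\eta_t>0$, whatever fixed coefficient multiplies $B$ in $N_1$. Correcting the sign alone is therefore not enough.

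### 5.3. The Penalty Must Depend on the Compressor

Fix any $\epsilon,\mu>0$. Let $g=0$, $f_1(x)=\frac12\beta_1x^2-x$ and $f_2(x)=\frac12\beta_2x^2+x$. Then $x_\star=0$, $\alpha_\star=1$, and (14) holds with $h=m_f/2$. With $u_t=E_sx_t$, $v_t=E_sy_t$ and $b=\beta_1^{-1}+\beta_2^{-1}$, the iteration gives

$$u_{t+1}=-b(\bar\alpha_t+\mu v_t),\qquad v_{t+1}=(1-T)u_{t+1}+Tu_t,\qquad\bar\alpha_{t+1}=\bar\alpha_t+\mu v_{t+1}.$$

For $T=2+4/(3\mu b)$, the quantity $\bar\alpha_t+\frac34\mu Tu_t+\frac12\mu v_t$ starts at $-1$ and doubles at every step. Some condition linking $\mu$ to the compressor, such as (15), is therefore necessary.

## 6. Conclusions

The convergence theorem of [9] fails under its printed conditions, but both of its assertions have short proofs under corrected ones. Its Lyapunov function contracts at every step for sufficiently accurate compressors. Its announced rate is attained for every 3PC when the primal update is a descent step and the penalty is small. Apart from the threshold $B=\frac14$ at $A=1$, we do not claim that the constants are optimal.

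## Appendix A. Proof of Lemma 2

Let $Q_t=\int_0^1\nabla^2F(x_t+s\Delta_t)\,ds$. Then $m_fI\preceq Q_t\preceq M_fI$ and $r_t=(J_t-Q_t)\Delta_t$. This proves Case 1 and the first bound of Case 2. The second bound follows from

$$\|\nabla^2F(y_t)-Q_t\|\le L_f\int_0^1\|e_t-s\Delta_t\|\,ds .$$

In Case 3, (6) gives the secant equation $J_{t+1}(y_{t+1}-y_t)=\nabla F(y_{t+1})-\nabla F(y_t)$. Therefore

$$\begin{aligned}r_t={}&(H_t-H_{t+1})\Delta_t-J_{t+1}(e_{t+1}-e_t)\\&+[\nabla F(y_{t+1})-\nabla F(x_{t+1})]-[\nabla F(y_t)-\nabla F(x_t)].\end{aligned}$$

Both $H_t-H_{t+1}$ and $J_{t+1}$ are differences of matrices between $0$ and $\psi I$. Their norms are thus at most $\psi$, and (9) follows.

For quadratic $f_i$, let $Y=\nabla^2f_i+\beta_iI$ and $Z_t=Y^{1/2}H_{i,t}^{-1}Y^{1/2}-I$. Then (6) reads $Z_{t+1}=\Pi Z_t\Pi$, where $\Pi$ is the orthogonal projector onto $(Y^{1/2}s)^\perp$. If $J_0=0$, induction gives $0\preceq Z_t\preceq(M_f/\beta_i)I$. Hence

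$$0\preceq\nabla^2f_i-J_{i,t}=Y-H_{i,t}\preceq\frac{M_f}{M_f+\beta_i}Y\preceq M_fI.\qquad\square$$

## Appendix B. Proof of Theorem 1

We drop the index $t$ and mark $t+1$ by a superscript $+$. Inner products and norms of random vectors are taken in the sense $\langle X,Y\rangle=\mathbb E_t[X^\top Y]$. Inequality (9) remains valid in this sense.

Let $G=\nabla F(x^+)-\nabla F(x_\star)$ and $u=\bar w+\mu C\bar x^+$, so that $\hat w=u+\mu Ce^+$. By (5), the primal step (4a) is

$$C^\top u=\mu S\bar\theta-G-P\Delta-r-\mu Ke.\tag{A1}$$

By Lemma 1,

$$\mathbb E_tV^+\le W:=\|\bar x^+\|_P^2+\mu^{-1}\|\hat w\|^2+\xi\|e^+\|^2 .$$

We compare $W$ with one scalar $D\ge0$, defined by

$$D^2=a^2+s^2+\mu\|S^\top\bar x^+-\bar\theta\|^2,$$

where $a,s\ge0$ are given by

$$a^2=2\langle\bar x^+,G\rangle,\qquad s^2=\|\Delta\|_P^2-\xi B\|\Delta\|^2+\xi A\|e\|^2 .$$

*Step 1: $W\le\Gamma D^2$.* We have $G=Q\bar x^+$ for a mean Hessian $Q$ with $m_fI\preceq Q\preceq M_fI$. Hence

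$$\|\bar x^+\|\le a/\sqrt{2m_f},\qquad\|G\|\le a\sqrt{M_f/2}.\tag{A2}$$

Since $P\succeq\epsilon I$,

$$s^2\ge\tfrac{\epsilon'}\epsilon\|\Delta\|_P^2+\xi A\|e\|^2\ge\epsilon'\|\Delta\|^2+\xi A\|e\|^2 .$$

Together with (7) and (9), this yields

$$\|P\Delta\|\le s\sqrt{\epsilon\|P\|/\epsilon'},\qquad\|e^+\|\le\omega s,\qquad\|r\|+\mu k(\|e\|+\|e^+\|)\le Rs.\tag{A3}$$

Moreover, $\mu\|S\bar\theta\|\le\sqrt\mu\,D+\mu\|\bar x^+\|$. Insert (A1) into $C^\top\hat w=C^\top u+\mu Ke^+$ and apply the triangle inequality to get

$$\|C^\top\hat w\|\le\Lambda D .$$

By (2), $\|\hat w\|^2\le\Lambda^2D^2/\sigma$. With (A2) and (A3), this proves $W\le\Gamma D^2$.

*Step 2: $W\le V-\chi D^2$.* Expanding squares in the first three lines below, and using (7) in the last, we have

$$\begin{aligned}
\|\bar x^+\|_P^2-\|\bar x\|_P^2&=2\langle\bar x^+,P\Delta\rangle-\|\Delta\|_P^2,\\
\mu^{-1}(\|u\|^2-\|\bar w\|^2)&\le2\langle\bar x^+,C^\top u\rangle-\mu\|S^\top\bar x^+\|^2,\\
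\mu^{-1}(\|\hat w\|^2-\|u\|^2)&\le2\langle e^+,C^\top\hat w\rangle,\\
\xi(\|e^+\|^2-\|e\|^2)&\le\xi B\|\Delta\|^2-\xi A\|e\|^2 .
\end{aligned}$$

Add these lines, subtract $\mu\|\bar\theta\|^2$, and substitute (A1). The result is

$$\begin{aligned}W-V&\le-D^2-2\langle\bar x^+,r+\mu Ke\rangle+2\langle e^+,C^\top\hat w\rangle\\&\le-D^2+\frac R{\sqrt{2m_f}}\,2as+2\omega\Lambda\,sD\ \le\ -\chi D^2,\end{aligned}$$

because $2as\le D^2$ and $s\le D$.

The two steps give $(1+\chi/\Gamma)W\le V$, which proves (13). □

## Appendix C. Proof of Theorem 2

Norms are now Euclidean again. Consider the gap

$$\Phi(x,p)=F(x)+\langle p,x\rangle-\min_{x'}\{F(x')+\langle p,x'\rangle\}\ \ge0 .$$

As a function of $x$, it is $m_f$-strongly convex and $M_f$-smooth, with minimum zero. Hence

$$\frac{\|\nabla F(x)+p\|^2}{2M_f}\le\Phi(x,p)\le\frac{\|\nabla F(x)+p\|^2}{2m_f}.\tag{A4}$$

As a function of $p$, it is $1/m_f$-smooth, since its gradient is $x-(\nabla F)^{-1}(-p)$. Any nonnegative $L$-smooth function $\varphi$ satisfies $\|\nabla\varphi\|^2\le2L\varphi$, and so $\varphi(z+v)\le(\sqrt{\varphi(z)}+\sqrt{L/2}\,\|v\|)^2$. Applying this to each argument gives

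$$\sqrt{\Phi(x',p')}\le\sqrt{\Phi(x,p)}+\sqrt{M_f/2}\,\|x'-x\|+\frac{\|p'-p\|}{\sqrt{2m_f}}.\tag{A5}$$

Abbreviate indices as in Appendix B, and put

$$p=C^\top w,\qquad\Phi_t=\Phi(x,p+\pi),\qquad a=\frac{\psi\|\Delta\|}{\sqrt{2m_f}} .$$

Note that $p^+=p+\pi^+$ by (4d), and that $\nu\le1$.

*Step 1: the primal update.* By (4a), $\nabla F(x)+p+\pi=-H\Delta$. Thus (A4) and (14) give, respectively,

$$\Phi_t\le a^2,\qquad\Phi(x^+,p+\pi)\le\Phi_t-h\|\Delta\|^2=\Phi_t-2\nu a^2 .$$

The second argument of $\Phi$ then moves by $2\pi^+-\pi$. Let

$$b^2=\frac{\|2\pi^+-\pi\|^2}{2m_f}\le\frac5{2m_f}\big(\|\pi\|^2+\|\pi^+\|^2\big),\qquad b\ge0 .$$

By (A5) and $2ab\le\nu a^2+b^2/\nu$,

$$\Phi_{t+1}\le\Phi_t-2\nu a^2+2ab+b^2\le\Phi_t-\nu a^2+\frac5{\nu m_f}\big(\|\pi\|^2+\|\pi^+\|^2\big).\tag{A6}$$

*Step 2: the dual update.* From $\pi^+=\mu C^\top(C\bar y^+-[0;\bar\theta^+])$ we get $\|\pi^+\|^2\le2\mu^2k(\|C\bar y^+\|^2+\|\bar\theta^+\|^2)$. Lemma 1 and $2\mu k\le m_f$ then yield

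$$\frac{\|\bar w^+\|^2}\mu+\frac{\|\pi^+\|^2}{2\mu k}\le\frac{\|\bar w\|^2}\mu+2\langle C^\top\bar w,\bar y^+\rangle+m_f\|\bar y^+\|^2 .$$

The gradient of $\Phi(\cdot,p)$ at $x_\star$ is $C^\top\bar w$. By strong convexity, the last two terms sum to at most $2\Phi(y^+,p)-2\Phi(x_\star,p)$.

By (A4) and (2), $2\Phi(x_\star,p)\ge\sigma\|\bar w\|^2/M_f$. By (A5) and $\Phi(x^+,p+\pi)\le a^2$,

$$\sqrt{\Phi(y^+,p)}\le a+\sqrt{M_f/2}\,\|e^+\|+\|\pi\|/\sqrt{2m_f} .$$

Therefore

$$\frac{\|\bar w^+\|^2}\mu+\frac{\|\pi^+\|^2}{2\mu k}\le\Big(1-\frac{\mu\sigma}{M_f}\Big)\frac{\|\bar w\|^2}\mu+6a^2+3M_f\|e^+\|^2+\frac3{m_f}\|\pi\|^2.\tag{A7}$$

*Step 3: summation.* Since $\psi^2\ge m_fM_f$, (7) gives

$$\frac{6M_f}A\,\mathbb E_t\|e^+\|^2\le\frac{6M_f(1-A)}A\|e\|^2+\frac{12B}Aa^2.\tag{A8}$$

Let $N=12(1+B)/A$, and define

$$\Psi_t=\frac{\|\bar w_t\|^2}\mu+\frac{\|\pi_t\|^2}{3\mu k}+\frac{3M_f(2-A)}A\|e_t\|^2+\frac{2N}\nu\Phi_t.\tag{A9}$$

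Add (A7), (A8) and $2N/\nu$ times (A6), and take $\mathbb E_t$. The terms in $a^2$ total at most $-Na^2\le-N\Phi_t$. On the right side, the coefficients of $\|\pi\|^2$ and $\|\pi^+\|^2$ are each at most $11N/(\nu^2m_f)$, which is at most $1/(6\mu k)$ by (15). Hence

$$\mathbb E_t\Psi_{t+1}\le\Big(1-\frac{\mu\sigma}{M_f}\Big)\frac{\|\bar w\|^2}\mu+\frac{\|\pi\|^2}{6\mu k}+\frac{6M_f(1-A)}A\|e\|^2+\Big(1-\frac\nu2\Big)\frac{2N}\nu\Phi_t .$$

The four terms of $\Psi_t$ are thus multiplied by at most $1-\mu\sigma/M_f$, $\frac12$, $1-\frac A2$ and $1-\frac\nu2$. The first factor is the largest, because (15) gives $\mu\sigma/M_f\le A\nu^2/800$. This proves the contraction in (16).

It remains to compare $\Psi_t$ with $V_t$. By (A4), $\sqrt{\Phi_t}$ is within constant factors of $\|\nabla F(x)-\nabla F(x_\star)+C^\top\bar w+\pi\|$. We also have

$$m_f\|\bar x\|\le\|\nabla F(x)-\nabla F(x_\star)\|\le M_f\|\bar x\|,\qquad\pi=\mu K(\bar x+e)-\mu S\bar\theta .$$

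These relations bound $\|\bar x\|^2$, and then $\|\bar\theta\|^2$, by multiples of $\Psi_t$. They also bound $\|\pi\|^2$, and then $\Phi_t$, by multiples of $V_t$. Hence $V_t/c\le\Psi_t\le cV_t$ for a constant $c$ independent of $t$. □

## References

1. Shi, W.; Ling, Q.; Yuan, K.; Wu, G.; Yin, W. On the linear convergence of the ADMM in decentralized consensus optimization. *IEEE Trans. Signal Process.* **2014**, *62*, 1750–1761.
2. Deng, W.; Yin, W. On the global and linear convergence of the generalized alternating direction method of multipliers. *J. Sci. Comput.* **2016**, *66*, 889–916.
3. Ling, Q.; Shi, W.; Wu, G.; Ribeiro, A. DLM: Decentralized linearized alternating direction method of multipliers. *IEEE Trans. Signal Process.* **2015**, *63*, 4051–4064.
4. Mokhtari, A.; Shi, W.; Ling, Q.; Ribeiro, A. DQM: Decentralized quadratically approximated alternating direction method of multipliers. *IEEE Trans. Signal Process.* **2016**, *64*, 5158–5173.
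5. Li, Y.; Voulgaris, P.G.; Stipanović, D.M.; Freris, N.M. Communication efficient curvature aided primal-dual algorithms for decentralized optimization. *IEEE Trans. Autom. Control* **2023**, *68*, 6573–6588.
6. Liu, X.; Li, Y.; Wang, R.; Tang, J.; Yan, M. Linear convergent decentralized optimization with compression. *arXiv* **2020**, arXiv:2007.00232.
7. Li, Y.; Liu, X.; Tang, J.; Yan, M.; Yuan, K. Decentralized composite optimization with compression. *arXiv* **2021**, arXiv:2108.04448.
8. Zhang, Z.; Yang, S.; Xu, W. Decentralized ADMM with compressed and event-triggered communication. *Neural Netw.* **2023**, *165*, 472–482.
9. Chang, Z.; Zhang, Z.; Yang, S.; Cao, J. A flexible framework for decentralized composite optimization with compressed communication. *Fractal Fract.* **2024**, *8*, 721.
10. Richtárik, P.; Sokolov, I.; Fatkhullin, I.; Gasanov, E.; Li, Z.; Gorbunov, E. 3PC: Three point compressors for communication-efficient distributed training and a better theory for lazy aggregation. In Proceedings of the 39th ICML, 2022; pp. 18596–18648.
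11. Eckstein, J.; Bertsekas, D.P. On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. *Math. Program.* **1992**, *55*, 293–318.
12. Hong, M.; Luo, Z.-Q. On the linear convergence of the alternating direction method of multipliers. *Math. Program.* **2017**, *162*, 165–199.
13. Du, S.S.; Hu, W. Linear convergence of the primal-dual gradient method for convex-concave saddle point problems without strong convexity. In Proceedings of the 22nd AISTATS, 2019; arXiv:1802.01504.
14. Niu, X.; Wei, E. DISH: A distributed hybrid primal-dual optimization framework to utilize system heterogeneity. *arXiv* **2022**, arXiv:2206.03624.
15. Wang, L.; Wu, H.; Zhang, H. A decentralized primal-dual method with quasi-Newton tracking. *arXiv* **2023**, arXiv:2304.01614.
16. Devolder, O.; Glineur, F.; Nesterov, Y. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.* **2014**, *146*, 37–75.
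17. Liu, H.; Yau, C.-Y.; Wai, H.-T. A two-timescale primal-dual algorithm for decentralized optimization with compression. In Proceedings of the IEEE ICASSP, 2025.
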